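# Generalized mutual information and reference priors under every bounded Csiszár divergence, in regular and non-regular models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reference prior makes the data as informative as possible about the parameter, and it may depend on how information is measured. Van Biesbroeck (2023) gave a large-sample limit of the $f$-divergence mutual information when $f$ behaves like $x^\beta$ at the origin, $0<\beta<1$, and the likelihood is smooth and strongly log-concave. We prove an asymptotic equivalent that holds uniformly over all bounded Csiszár divergences, for a class of models that includes regular and change-point models. It leads to two families of limiting criteria, and we show in the Gaussian location model that there are no others. The first family contains the known formula, together with a Riesz energy term that can destroy the optimality of the Jeffreys prior. This identifies a condition on $f$ that is missing from the earlier statement. The second family covers total variation and Jensen–Shannon, whose reference prior is the inverse volume of a local Kullback–Leibler ball. In non-regular models, the reference prior can change with the divergence.

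## 1. Introduction

A Bayesian analysis needs a prior even when nothing is known about the parameter. Bernardo (1979) proposed to take the one that asymptotically maximizes the mutual information between the parameter and the sample. In smooth models this is the Jeffreys prior (Clarke and Barron, 1994). Models with parameter-dependent support were treated by Ghosal and Samanta (1997) and by Berger, Bernardo and Sun (2009).

Other divergences can replace that of Kullback and Leibler in this rule. Clarke and Sun (1997) studied the chi-square divergence, and Ghosh, Mergel and Liu (2011) the $\alpha$-divergences. Liu et al. (2014) found further divergences that lead to the Jeffreys prior. Hashimoto (2021) derived $\alpha$-divergence reference priors for truncated families with a nuisance parameter. The closest work to ours is Van Biesbroeck (2023), who states a limit for $f$-divergences with a power behavior at zero. That limit is the basis of the constrained reference priors of Van Biesbroeck (2024). It does not apply to total variation, to the Jensen–Shannon divergence, or to likelihoods that are not log-concave.

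This paper treats all bounded divergences at once. Its contributions are the following.

- Theorem 1 gives an asymptotic equivalent of the gap between the mutual information and its upper bound. The relative error tends to zero uniformly in $f$. Neither differentiability nor asymptotic normality is required.
- Theorem 2 gives explicit limits. It extends the theorem of Van Biesbroeck (2023) and corrects its condition at infinity.
- Theorem 3 shows that the list of limits in Theorem 2 is complete.
- Theorem 4 identifies the resulting reference priors.

Several of our tools are classical. Local likelihood ratio processes come from Ibragimov and Has'minskii (1981). The bound on distant parameters uses the convexity argument of Le Cam (1986), in the form given by Walker (2004). Writing a divergence as a mixture of elementary ones is standard (Liese and Vajda, 2006), and Haussler and Opper (1997) related mutual information to the prior mass of Hellinger and Kullback–Leibler neighborhoods. The new step is to follow the ratio of the marginal to the likelihood across three scales and to match them.

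Section 2 fixes the framework and Section 3 motivates the question. Section 4 contains the results, their discussion and their proofs. Section 5 concludes, and the appendices verify the assumptions on examples.

## 2. Bayesian framework

### 2.1. Notations and definitions

Let $\Theta\subset\mathbb R^d$ be bounded and open, and let $\ell(y|\theta)$ be a jointly measurable likelihood with respect to a $\sigma$-finite measure $\mu$. Under $\mathbb P_\theta$, the sample $\mathbf Y=(Y_1,\dots,Y_k)$ has density $\ell_k(\mathbf y|\theta)=\prod_i\ell(y_i|\theta)$. We write
$$L_k(\theta,\theta')=\log\frac{\ell_k(\mathbf Y|\theta)}{\ell_k(\mathbf Y|\theta')},\qquad K(\theta,\theta')=\mathbb E_\theta L_1(\theta,\theta'),\qquad h^2(\theta,\theta')=1-\int\sqrt{\ell(\cdot|\theta)\ell(\cdot|\theta')}\,d\mu .$$
Recall that $2h^2\le K\le\infty$. A prior $\pi$ is a Lebesgue probability density on $\Theta$, extended by zero. The marginal density is $p_{\mathbf Y}=\int\ell_k(\cdot|\theta)\pi(\theta)d\theta$.

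**Notation 1.** Under $\mathbb P$, the variables $T$ and $T'$ are independent with law $\pi$, and given both, $\mathbf Y$ has law $\mathbb P_T$. Set
$$R_k=\frac{p_{\mathbf Y}(\mathbf Y)}{\ell_k(\mathbf Y|T)}\in(0,\infty),\qquad R_k'=\frac{p_{\mathbf Y}(\mathbf Y)}{\ell_k(\mathbf Y|T')}=R_ke^{L_k(T,T')}\in(0,\infty].$$
Under $\mathbb P_\theta$ we take $T=\theta$ in $R_k$. The letter $K$ alone stands for $K(T,T')$.

Since $\mathbf Y$ is independent of $T'$ and has density $p_{\mathbf Y}$, every measurable $v\ge0$ satisfies
$$\mathbb E_\theta[R_k\,v(R_k)]=\mathbb E[v(R'_k);\,R'_k<\infty\mid T'=\theta].\tag{1}$$

### 2.2. Mutual information

Let $f:(0,\infty)\to\mathbb R$ be such that $a_1=\lim_{x\to\infty}f(x)/x$ is finite. The $f$-divergence mutual information is
$$I_{D_f}(\pi|k)=\mathbb E f(R_k)+a_1\,\mathbb P(R'_k=\infty).$$
The last term is the usual convention for singular parts. It vanishes for positive likelihoods, where we recover the definition of Van Biesbroeck (2023).

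## 3. Motivation for a uniform expansion

### 3.1. A review of the known limit

Theorem 1 of Van Biesbroeck (2023) concerns a continuous prior on a compact set. The log-likelihood is $C^2$ and uniformly strongly concave, with locally dominated derivatives and a sub-Gaussian score. The function $f$ is locally bounded, with $f(x)=\alpha x^\beta+o(x^\beta)$ at $0$ for some $\beta\in(0,1)$, and $f(x)=O(x)$ at infinity. With $\mathcal I$ the Fisher information, the stated conclusion is
$$k^{d\beta/2}I_{D_f}(\pi|k)\to\alpha C_\beta\int\pi^{1+\beta}|\mathcal I|^{-\beta/2}d\theta,\qquad C_\beta=(2\pi)^{d\beta/2}(1-\beta)^{-d/2}.\tag{2}$$

This formula reflects the typical values of $R_k$, which are of order $k^{-d/2}$. By (1), however, the expectation of $R_k$ is carried by the typical values of $R'_k$, which are exponentially large. Moreover $C_\beta$ blows up as $\beta\to1$, the exponent of total variation. A general $f$ therefore requires control of $R_k$ over its whole range.

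### 3.2. The information deficit

Write $f(x)=a_0+a_1x-g(x)$. By (1),
$$I_{D_f}(\pi|k)=a_0+a_1-\Delta_g(\pi|k),\qquad \Delta_g(\pi|k):=\mathbb E\,g(R_k).$$
We call $\Delta_g$ the *deficit*, and we put $\bar g(x)=g(x)/x$.

A *bounded Csiszár divergence* is given by a convex, non-affine $f$ for which $a_0=f(0+)$ and $a_1$ are finite. Then $a_0+a_1$ is the largest possible value of the divergence, and $g$ is concave and belongs to
$$\mathcal G=\{g:(0,\infty)\to(0,\infty)\ :\ g\text{ is non-decreasing and }\bar g\text{ is non-increasing}\}.$$
The $\alpha$-divergence with $0<\alpha<1$ has $g\propto x^\alpha$. Total variation has $g=\min(x,1)$, and Jensen–Shannon has $g=\frac12[(1+x)\log(1+x)-x\log x]$.

## 4. Generalized reference priors under bounded divergences

### 4.1. Definitions and model assumptions

We use a strict form of Definition 3 of Van Biesbroeck (2023).

**Definition 1.** A positive function $\pi^*$ is the *$D_f$-reference prior* over a class $\mathcal Q$, with rate $\varphi$, if the following holds for every compact $\tilde\Theta\subset\Theta$ of positive volume. The normalized restriction $\tilde\pi^*$ of $\pi^*$ to $\tilde\Theta$ satisfies
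$$\liminf_{k\to\infty}\varphi(k)\big(I_{D_f}(\tilde\pi^*|k)-I_{D_f}(\pi|k)\big)>0$$
for every other $\pi\in\mathcal Q$ carried by $\tilde\Theta$.

Different coordinates may be estimated at different rates $k^{-r_i}$. Fix $r_1,\dots,r_d>0$ and set
$$\delta_tu=(t^{r_1}u_1,\dots,t^{r_d}u_d),\qquad\rho(u)=\max_i|u_i|^{1/r_i},\qquad q=r_1+\dots+r_d .$$
Then $\rho(\delta_tu)=t\rho(u)$ and $\det\delta_t=t^q$. Regular models have $r_i=1/2$ and $q=d/2$.

**Assumption 1.** There are $c_1,c_2>0$ such that $c_1\rho(\theta-\theta')\le h^2(\theta,\theta')\le c_2\rho(\theta-\theta')$ on $\Theta^2$.

**Assumption 2.** For a.e. $\theta$, the finite-dimensional laws under $\mathbb P_\theta$ of $Z_{k,\theta}(u)=\exp(-L_k(\theta,\theta+\delta_{1/k}u))$ converge to those of a process $(Z_\theta(u))_{u\in\mathbb R^d}$.

We shall see that $Z_\theta$ has a measurable version. We define
$$V_\theta=\int_{\mathbb R^d}Z_\theta(u)\,du,\qquad m_\beta(\theta)=\mathbb E\,V_\theta^\beta .$$
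These two assumptions suffice for power-like divergences. To reach the others we add a law of large numbers and a non-degeneracy condition.

**Assumption 3.** There is a jointly measurable $K_\theta(u)\in[0,\infty]$ such that, for a.e. $\theta$, all $u$, and all sequences $\varepsilon_k\to0$ with $k\varepsilon_k\to\infty$,
$$(k\varepsilon_k)^{-1}L_k(\theta,\theta+\delta_{\varepsilon_k}u)\to K_\theta(u)\quad\text{in }\mathbb P_\theta\text{-probability}.$$
The volume $b(\theta)=\operatorname{vol}\{u:K_\theta(u)\le1\}$ is bounded away from zero.

**Assumption 4.** For a.e. $\theta$, the sets $\{\theta':K(\theta,\theta')=r\}$, $r<\infty$, have zero volume. Also, $K(\theta,\theta')<\infty$ for a.e. $\theta'$ such that $\ell(\cdot|\theta)\mu\ll\ell(\cdot|\theta')\mu$.

### 4.2. Results

Put $W_k=k^qR_k$ and
$$G_k(s)=\mathbb E[W_k;\,W_k\le e^s]=k^q\,\mathbb P(k^qR'_k\le e^s).$$
The first proposition describes the three scales $s\asymp1$, $1\ll s\ll k$ and $s\asymp k$.

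**Proposition 1.** *Suppose Assumptions 1 and 2, and let $\pi$ be a prior.*

*(a) For a.e. $\theta$, we have $0<V_\theta<\infty$ a.s., and $W_k$ converges in law to $\pi(\theta)V_\theta$ under $\mathbb P_\theta$. Under $\mathbb P$ it converges in law to $W=\pi(T)V_T$. For $0<\beta<1$, the function $m_\beta$ lies a.e. between two positive constants.*

*(b) Suppose also Assumption 3 and $\pi\in L^2$. Then $b$ is essentially bounded, and $G_k(s_k)/s_k^q\to\int b\,\pi^2$ whenever $s_k\to\infty$ and $s_k/k\to0$.*

*(c) $k^{-1}\log R'_k\to K$ in probability in $[-\infty,\infty]$.*

Our main result joins these scales. The rate attached to $g$ is
$$\Lambda_g(k)=\int_0^1\bar g(k^{-q}e^{kr})\,qr^{q-1}dr .$$

**Theorem 1.** *Suppose Assumptions 1–4 and let $\pi\in L^2$. Define*
$$\mathcal E_g(\pi|k)=\mathbb E\big[g(k^{-q}W);\ W\le e^{\sqrt k}\big]+\mathbb E\big[\bar g(k^{-q}e^{kK});\ k^{-1/2}<K<\infty\big].$$
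*Then*
$$\sup_{g\in\mathcal G}\left|\frac{\Delta_g(\pi|k)}{\mathcal E_g(\pi|k)}-1\right|\xrightarrow[k\to\infty]{}0 .$$
*Moreover, there are $C$ and $k_0$ such that $C^{-1}\Lambda_g(k)\le\Delta_g(\pi|k)\le C\Lambda_g(k)$ for all $g\in\mathcal G$ and $k\ge k_0$.*

Thus the laws of $W$ and $K$ determine the leading term of the deficit for every bounded divergence, even one that changes with $k$. We now single out the cases in which a normalized limit exists.

**Definition 2.** A measurable, locally bounded $g:(0,\infty)\to\mathbb R$ is of *power type*, with index $\beta\in(0,1)$ and rate $\varphi$, if $\varphi$ is regularly varying with index $q\beta$ and
$$\varphi(t)\,g(t^{-q})\to\alpha_0,\qquad\varphi(t)\,\bar g(e^t)\to\alpha_\infty\qquad(t\to\infty)$$
for some real $\alpha_0,\alpha_\infty$. A function $g\in\mathcal G$ is of *critical type* if $g(k^{-q})+\bar g(e^{rk})=o(\Lambda_g(k))$ for every $r>0$.

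**Theorem 2.** *Suppose Assumptions 1 and 2.*

*(i) Let $g$ be of power type and let $\pi\in L^p$ for some $p>1+\beta$. Then*
$$\varphi(k)\Delta_g(\pi|k)\to\alpha_0\int m_\beta\,\pi^{1+\beta}d\theta+\alpha_\infty\iint\frac{\pi(\theta)\pi(\theta')}{K(\theta,\theta')^{q\beta}}\,d\theta\,d\theta',\tag{3}$$
*and both integrals are finite. If $g\ge0$, the right side is a lower bound on the limit inferior for every prior.*

*(ii) Suppose also Assumption 3. If $g$ is of critical type and $\pi\in L^2$, then*
$$\Delta_g(\pi|k)/\Lambda_g(k)\to\int b\,\pi^2d\theta .\tag{4}$$

**Remark 1.** Let $g\in\mathcal G$ satisfy $\bar g(x)\sim a(\log1/x)^\nu$ at $0$, with $a>0$ and $\nu\ge0$, and $g(x)=O(\sqrt x)$ at infinity. With $L=q\log k$,
$$\Lambda_g(k)=k^{-q}\int_0^k\bar g(e^{s-L})\,d(s^q)\sim a\,k^{-q}\int_0^L(L-s)^\nu d(s^q),$$
so $g$ is of critical type. For total variation and Jensen–Shannon, (4) reads
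$$1-I_{TV}(\pi|k)\sim\Big(\frac{q\log k}{k}\Big)^q\int b\,\pi^2,\qquad\log2-I_{JS}(\pi|k)\sim\frac{(q\log k)^{q+1}}{2(q+1)\,k^q}\int b\,\pi^2 .$$

No other bounded divergence yields a limit that distinguishes between priors, even in the simplest model.

**Theorem 3.** *Consider the model $\mathcal N(\theta,I_d)$, with $q=d/2$, and let $g\in\mathcal G$. Suppose that, for some positive sequence $\varphi(k)$,*
$$\varphi(k)\Delta_g(\pi|k)\to l(\pi)\in(0,\infty)$$
*for every bounded, compactly supported prior on $\mathbb R^d$, and that $l$ is not constant. Then $g$ is either of critical type, or of power type with $\alpha_0+\alpha_\infty>0$.*

In regular models all the quantities above are explicit.

**Proposition 2.** *Suppose Assumption 1 with all $r_i=1/2$. Then the Fisher information exists a.e., Assumption 2 holds, and $m_\beta=C_\beta|\mathcal I|^{-\beta/2}$. If also*
$$K(\theta,\theta+v)=\tfrac12v^\top\mathcal I(\theta)v+o(\|v\|^2)\quad\text{for a.e. }\theta,\tag{5}$$
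*then Assumption 3 holds, with $b=(2\pi)^{d/2}|\mathcal I|^{-1/2}/\Gamma(1+d/2)$.*

**Theorem 4.** *Suppose Assumptions 1 and 2, and let $D_f$ be a bounded Csiszár divergence.*

*(i) If $g$ is of power type with $\alpha_0>0=\alpha_\infty$, then $\pi^*_\beta=m_\beta^{-1/\beta}$ is the reference prior over all priors, with rate $\varphi$.*

*(ii) If $g$ is of critical type and Assumption 3 holds, then $\pi_1^*=1/b$ is the reference prior over square-integrable priors, with rate $1/\Lambda_g$.*

*(iii) In the setting of Proposition 2, both are the Jeffreys prior $J$. By contrast, let $g$ be of power type with $\alpha_\infty>0$, and consider $\mathcal N(\theta,I_d)$ on any ball. Then some smooth positive prior $\pi$ satisfies $\lim\varphi(k)(I_{D_f}(\pi|k)-I_{D_f}(J|k))>0$.*

### 4.3. Discussions

#### 4.3.1. Discussion of the assumptions

Suppose that, on a neighborhood of $\overline\Theta$, a model is identifiable and continuously differentiable in quadratic mean, with invertible Fisher information. By compactness it satisfies Assumption 1 with $r_i=1/2$. By Proposition 2, Theorem 2(i) then needs no further condition on the model. This covers, for example, Cauchy and Laplace location models.

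Appendix A shows that the hypotheses of Van Biesbroeck (2023) imply all four of our assumptions on the interior of the compact parameter set. We take that set to be convex, as the Taylor expansions in that paper implicitly do.

#### 4.3.2. Discussion of the result

Theorem 2(i), applied to $g=-f$, proves (2) when $f$ is locally bounded, $f(x)=\alpha x^\beta+o(x^\beta)$ at $0$, and
$$f(x)=o\big(x(\log x)^{-d\beta/2}\big)\qquad(x\to\infty).\tag{6}$$
An affine part of $f$ only adds a constant to the information, so the $\alpha$-divergences are covered.

The weaker condition $f(x)=O(x)$ is not enough, even for convex $f$ with no affine part. Fix $0<\gamma<d\beta/2$ and define a concave $g$ by $g(0+)=0$ and
$$g'(x)=\beta x^{\beta-1}\quad(x\le1),\qquad g'(x)=\beta(1+\log x)^{-\gamma}\quad(x>1).$$
Then $f=-g$ and the Gaussian location model meet the hypotheses recalled in Section 3.1. But $g$ is of power type with rate $t^\gamma$, $\alpha_0=0$ and $\alpha_\infty=\beta$. The left side of (2) therefore tends to $-\infty$, and by Theorem 4(iii) the Jeffreys prior is not optimal on a ball. The gap lies in Lemma 2 of the earlier paper, which asserts that $\mathbb E_\theta[R_k;R_k>x]$ tends to zero uniformly in $\theta$. For a positive likelihood, (1) and Proposition 1(c) show that its prior average tends to one.

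For $-f\in\mathcal G$, condition (6) is also necessary for (2), provided $\mathbb P(K<1)>0$. Indeed, the proof of Theorem 2(i) shows that the event $\{R_k\le1\}$ alone produces the limit in (2). The event $\{R_k>1\}$ adds at least $\bar g(e^k)\,\mathbb P(1<R'_k\le e^k)$ to the deficit, and this probability stays away from zero.

When $\alpha_0=0$, the criterion (3) is a Riesz energy. For $\mathcal N(\theta,1)$ on $(-1,1)$ its kernel is $|\theta-\theta'|^{-\beta}$. The best prior is then the classical equilibrium density, proportional to $(1-\theta^2)^{(\beta-1)/2}$ (Landkof, 1972, Chapter II). The passage from equilibrium measures to a volume measure resembles the one known for minimal Riesz energy point sets (Hardin and Saff, 2005).

#### 4.3.3. Discussion of non-regular examples

The computations for the two examples below are in Appendix B.

*A change-point model.* Let $Y=(X,S)$ with $X$ uniform on $(0,1)$. Given $X$, the variable $S$ is Bernoulli$(p_1)$ if $X\le\tau$ and Bernoulli$(p_2)$ otherwise, with $p_1<p_2$. For $\theta=(\tau,p_1,p_2)$, Assumptions 1–4 hold with $q=2$. Let $K_{ij}$ be the Kullback–Leibler divergence of Bernoulli$(p_i)$ from Bernoulli$(p_j)$. The reference prior for total variation and for Jensen–Shannon is
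$$\pi_1^*(\theta)\propto\frac{K_{12}K_{21}}{K_{12}+K_{21}}\left(\frac{\tau(1-\tau)}{p_1(1-p_1)p_2(1-p_2)}\right)^{1/2}.\tag{7}$$

*A reference prior that depends on the divergence.* Let $Y$ be uniform on $(\theta,\theta^2)$, with $\theta>1$. Assumptions 1 and 2 hold with $q=1$. Here $K=\infty$ and Assumption 3 fails, so only parts (i) of Theorems 2 and 4 apply. With $\nu=1/(2\theta-1)$ and $\mathrm B$ the Beta function,
$$\pi_\beta^*(\theta)\propto\frac{2\theta-1}{\theta(\theta-1)}\Big\{\nu(\nu+1)\big[\mathrm B(\nu,1+\beta)-\mathrm B(\nu+1-\beta,1+\beta)\big]\Big\}^{-1/\beta}.\tag{8}$$
The last factor tends to $1$ as $\theta\to\infty$. As $\theta\to1$ it tends to $\{2/(1+\beta)-\Gamma(2-\beta)\Gamma(1+\beta)\}^{-1/\beta}$, which is unbounded in $\beta$. So the prior does depend on $\beta$. As $\beta\to0$, this factor becomes proportional to $\exp\Psi(\nu+1)$, with $\Psi$ the digamma function. This is the prior found by Berger, Bernardo and Sun (2009).

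### 4.4. Proofs

Define the maximal function
$$M(\theta)=\sup_{t>0}t^{-q}\int_{\rho(\theta'-\theta)\le t}\pi(\theta')\,d\theta'.$$
Lebesgue measure is doubling for the quasi-distance $\rho$. Hence $M<\infty$ a.e., almost every point is a Lebesgue point of $\pi$ for the $\rho$-balls, and $\|M\|_p\le C_p\|\pi\|_p$ for $p>1$ (Stein, 1993, Chapter I). By Hölder's inequality, for $a>0$,
$$\pi\in L^{1+a}\ \Longrightarrow\ \mathbb E\,M(T)^a<\infty .\tag{9}$$
Since $\Theta$ is bounded, $M$ is bounded away from zero on $\Theta$. Under $\mathbb P_\theta$, the part of $W_k$ due to distant parameters is
$$W_k^{>\lambda}=k^q\int_{k\rho(\theta'-\theta)>\lambda}e^{-L_k(\theta,\theta')}\pi(\theta')\,d\theta' .$$

We rely on two lemmas, which are proved at the end of this section.

**Lemma 1.** *Under Assumption 1, there are constants $c,C,C(\beta)>0$ such that, whenever $M=M(\theta)<\infty$, $k\ge1$, $\lambda\ge1$, $x>0$ and $0<\beta<1$,*
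$$\mathbb E_\theta\big[(W_k^{>\lambda})^{1/2}\big]\le CM^{1/2}e^{-c\lambda},\tag{10}$$
$$\mathbb E_\theta\min(W_k,x)\le CM\big(1+\log_+(x/M)\big)^q,\tag{11}$$
$$\mathbb E_\theta W_k^\beta\le C(\beta)M^\beta.\tag{12}$$

Let $H_k$ be distribution functions of finite measures on $\mathbb R$. We say that they have *profile* $(H,B,N)$ if:

- **(P1)** $e^{-s}dH_k(s)$ converges weakly to a finite measure $e^{-s}dH(s)$.
- **(P2)** $H_k(s_k)/s_k^q\to B\in(0,\infty)$ whenever $s_k\to\infty$ and $s_k/k\to0$.
- **(P3)** $k^{-q}H_k(kr)\to N(r)$ uniformly on $\mathbb R$, where $N$ is the continuous distribution function of a finite measure on $(0,\infty)$.

Any subsequence in (P2) can be completed by $s_k=\sqrt k$. Hence (P2) implies
$$\eta(S):=\sup\{|H_k(t)/t^q-B|:\ k\ge1,\ S\le t\le k/S\}\to0\qquad(S\to\infty).\tag{13}$$
Letting $k\to\infty$, first with $t$ fixed and then with $t=kr$, we obtain the matching relations
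$$H(s)\sim Bs^q\quad(s\to\infty),\qquad N(r)\sim Br^q\quad(r\to0).\tag{14}$$

**Lemma 2.** *Let $g_k\in\mathcal G$ satisfy $\Lambda_{g_k}(k)=1$, and set*
$$\psi_k(s)=e^{-s}g_k(k^{-q}e^s),\qquad\chi_k(r)=k^q\psi_k(kr)=\bar g_k(k^{-q}e^{kr}).$$
*Every subsequence has a further subsequence along which $\psi_k\to\psi$ on $\mathbb R$ and $\chi_k\to\chi$ on $(0,\infty)$, pointwise. The limits are finite and non-increasing, $\psi$ is continuous with $\psi(\infty)=0$, and*
$$\kappa:=1-\int_0^\infty\psi\,d(s^q)-\int_0^1\chi\,d(r^q)\ge0 .$$
*Along this subsequence, every $(H_k)$ with profile $(H,B,N)$ satisfies*
$$\int\psi_k\,dH_k\to\int\psi\,dH+\kappa B+\int\chi\,dN\in(0,\infty).\tag{15}$$
*If $\chi=0$, condition (P3) may be replaced by $\sup_kk^{-q}H_k(\infty)<\infty$, and the last integral is omitted.*

**Proof of Proposition 1.** (a) Fix a Lebesgue point $\theta$ of $\pi$ at which $M<\infty$ and Assumption 2 holds. The $L^1$ distance between two product densities is at most $(8kh^2)^{1/2}$. Therefore
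$$\mathbb E_\theta|Z_{k,\theta}(u)-Z_{k,\theta}(v)|\le(8c_2\rho(u-v))^{1/2}.\tag{16}$$
By Fatou's lemma $Z_\theta$ obeys the same bound, so it has a measurable version. By (16), Riemann sums approximate the integrals of these processes over $\{\rho\le\lambda\}$ in $L^1$, uniformly in large $k$. Hence $\int_{\rho\le\lambda}Z_{k,\theta}$ converges in law to $\int_{\rho\le\lambda}Z_\theta$. Since $\mathbb E_\theta Z_{k,\theta}(u)\le1$ and $\theta$ is a Lebesgue point,
$$W_k-W_k^{>\lambda}=\int_{\rho\le\lambda}Z_{k,\theta}(u)\,\pi(\theta+\delta_{1/k}u)\,du\ \to\ \pi(\theta)\int_{\rho\le\lambda}Z_\theta(u)\,du\quad\text{in law}.$$

Apply this first to the uniform prior, for which $M$ is bounded. Then (12), Fatou's lemma and monotone convergence bound $m_\beta$ from above. In particular $V_\theta<\infty$ a.s.

For a general prior, (10) allows us to let $\lambda\to\infty$, which gives the convergence of $W_k$ under $\mathbb P_\theta$. As a limit, the law of $V_\theta$ is measurable in $\theta$. Integrating over $\theta$ gives the convergence under $\mathbb P$.

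Finally $Z_\theta(0)=1$. By (16) and Markov's inequality, the average of $Z_\theta$ over $\{\rho\le t\}$ is at least $1/2$ with probability at least $1-2(8c_2t)^{1/2}$. Letting $t\to0$ shows that $V_\theta>0$ a.s. Fixing a small $t$ bounds $m_\beta$ from below.

(b) Write $s=s_k$, $\varepsilon=s/k$ and $E_k=\{k^qR'_k\le e^s\}$, so that $G_k(s)/s^q=\varepsilon^{-q}\mathbb P(E_k)$. Fix $A>1/(2c)$. Conditioning on $T'$ and changing measure as in (1), we get
$$k^q\,\mathbb P\big(E_k,\ \rho(T-T')>A\varepsilon\big)=\mathbb E[W_k^{>As};\,W_k\le e^s]\le e^{s/2}\,\mathbb E\big[(W_k^{>As})^{1/2}\big].$$
This tends to zero by (9) and (10). Conditioning on $T$ instead, the remaining part of $\varepsilon^{-q}\mathbb P(E_k)$ equals
$$\int_\Theta\int_{\rho(u)\le A}\pi(\theta)\,\pi(\theta+\delta_\varepsilon u)\,\mathbb P_\theta\big(L_k(\theta,\theta+\delta_\varepsilon u)+\log W_k\le s\big)\,du\,d\theta,$$
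where the probability is read as $0$ if $\theta+\delta_\varepsilon u\notin\Theta$. Translations are continuous in $L^2$, so replacing $\pi(\theta+\delta_\varepsilon u)$ by $\pi(\theta)$ costs $o(1)$.

For a.e. $\theta$ with $\pi(\theta)>0$, the sequence $\log W_k$ is tight by (a). The probability therefore tends to $1$ if $K_\theta(u)<1$, and to $0$ if $K_\theta(u)>1$. Assumption 3 implies $K_\theta(\delta_tu)=tK_\theta(u)$. The set $\{K_\theta=1\}$ thus has uncountably many disjoint dilates, and so it has zero volume. By dominated convergence,
$$G_k(s)/s^q\to\int\pi(\theta)^2\operatorname{vol}\{K_\theta\le1,\ \rho\le A\}\,d\theta .$$
The left side does not depend on $A$. Taking the uniform prior, we see that for a.e. $\theta$ the set $\{K_\theta\le1\}$ lies in $\{\rho\le A\}$ up to a null set. Both claims follow.

(c) We have $\log R'_k=L_k(T,T')+\log W_k-q\log k$, and $\log W_k$ is tight. Given $(T,T')$, the summands of $L_k$ are i.i.d., with integrable negative part and mean $K$. The law of large numbers concludes. ∎

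**Proof of Theorem 1.** Set $G(s)=\mathbb E[W;W\le e^s]$, $B=\int b\,\pi^2$ and $N(r)=\mathbb P(K\le r)$. We first check that $(G_k)$ has profile $(G,B,N)$.

The measure $e^{-s}dG_k(s)$ is the law of $\log W_k$, so Proposition 1(a) gives (P1). Part (b) gives (P2). The function $N$ is continuous by Assumption 4, so part (c) gives (P3) pointwise. The total masses also converge. Indeed, $k^{-q}G_k(\infty)=\mathbb P(R'_k<\infty)$ decreases to the probability that $\ell(\cdot|T)\mu\ll\ell(\cdot|T')\mu$, which equals $\mathbb P(K<\infty)$ by Assumption 4. By monotonicity, the convergence in (P3) is uniform.

Next define
$$\hat G_k(s)=G(s\wedge\sqrt k)+k^q\big(N(s/k)-N(k^{-1/2})\big)_+ .$$
This sequence has the same profile. For (P1), the second term contributes mass at most $k^qe^{-\sqrt k}$ to $e^{-s}d\hat G_k$. For the other two conditions, (14) gives $G(\sqrt k)-k^qN(k^{-1/2})=o(k^{q/2})$. So $\hat G_k(s)$ equals $G(s)$ for $s\le\sqrt k$, and $k^qN(s/k)+o(k^{q/2})$ uniformly for $s\ge\sqrt k$. Together with (14), this yields (P2) and (P3).

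Now take any sequence $g_k\in\mathcal G$. All three quantities in the theorem are homogeneous in $g$, so we may assume $\Lambda_{g_k}(k)=1$. By construction,
$$\Delta_{g_k}(\pi|k)=\int\psi_k\,dG_k,\qquad\mathcal E_{g_k}(\pi|k)=\int\psi_k\,d\hat G_k .$$
By Lemma 2, every subsequence has a further subsequence along which both tend to the same number in $(0,\infty)$. A failure of either assertion would produce a sequence $(g_k)$ contradicting this. ∎

**Proof of Theorem 2.** (i) Let $\gamma=q\beta$. Choose $\beta'\in(\beta,1)$ with $1+\beta'\le p$, and then $\gamma'\in(\gamma,q\beta')$. We use three facts on regular variation (Bingham, Goldie and Teugels, 1987, §1.5):

- $\varphi$ may be replaced by an equivalent function that is positive, continuous and increasing on $[1,\infty)$;
- $\varphi(tx)/\varphi(t)\to x^\gamma$ locally uniformly in $x>0$;
- $\varphi(t)/\varphi(t')\le C(1+(t/t')^{\gamma'})$ for $t,t'\ge1$.

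Since $g$ is locally bounded, we have $|g(x)|\le C/\varphi(x^{-1/q})$ for $x\le1$, and $|\bar g(x)|\le C/\varphi(1+\log x)$ for $x>1$. By (1), $\varphi(k)\Delta_g(\pi|k)=\mathbb EU_k+\mathbb EU'_k$, where
$$U_k=\varphi(k)\,g(R_k)\mathbf 1_{\{R_k\le1\}},\qquad U'_k=\varphi(k)\,\bar g(R'_k)\mathbf 1_{\{1<R'_k<\infty\}}.$$
Note that $K>0$ a.s. by Assumption 1. By Proposition 1, $U_k\to\alpha_0W^\beta$ in law and $U'_k\to\alpha_\infty K^{-\gamma}$ in probability, with $\infty^{-\gamma}=0$. This holds for every prior, so Fatou's lemma gives the claim for $g\ge0$. It remains to prove uniform integrability.

First, $|U_k|\le C(1+W_k^{\gamma'/q})$, while $\sup_k\mathbb EW_k^{\beta'}<\infty$ by (9) and (12). As $\gamma'/q<\beta'$, the $U_k$ are uniformly integrable.

Second, put $X_k=(1+\log R'_k)/k$. Then $|U'_k|\le C(1+X_k^{-\gamma'})\mathbf 1_{\{X_k>1/k\}}$. Choose $\zeta\in(0,1)$ with $q\beta'\zeta>\gamma'$. For $1/k\le r\le1$, equations (1) and (11) and the lower bound on $M$ give
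$$\mathbb P(X_k\le r\mid T'=\theta)\le k^{-q}\,\mathbb E_\theta\min(W_k,k^qe^{kr})\le CM(\theta)\Big(r+\frac{\log k}k\Big)^q\le C'M(\theta)\,r^{q\zeta}.$$
A probability is at most its own $\beta'$-th power. By (9), we obtain $\mathbb P(1/k<X_k\le r)\le Cr^{q\beta'\zeta}$ for all $r\in(0,1]$. Hence the variables $X_k^{-\gamma'}\mathbf 1_{\{X_k>1/k\}}$ are uniformly integrable, and so are the $U'_k$. Fatou's lemma also gives $\mathbb EK^{-\gamma}<\infty$.

(ii) Apply Lemma 2 to $g_k=g/\Lambda_g(k)$ and $H_k=G_k$. We have $\psi_k(0)\to0$, and $\log\psi_k$ is $1$-Lipschitz, so $\psi=0$. For large $k$, $\chi_k(r)\le\bar g(e^{kr/2})/\Lambda_g(k)\to0$, so $\chi=0$ and $\kappa=1$. Since $k^{-q}G_k\le1$, equation (15) gives (4). ∎

**Proof of Theorem 3.** The model satisfies Assumptions 1–4 on every ball. Here $K=\|T-T'\|^2/2$, the function $b$ is constant, and $V_\theta$ has the law of $V=(2\pi)^qe^\xi$, where $\xi$ is Gamma$(q,1)$ and independent of $T$.

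By Theorem 1, $\varphi(k)\Lambda_g(k)$ eventually lies between two positive constants. By Lemma 2, every subsequence has a further subsequence along which this product converges and
$$\varphi(k)g(k^{-q}x)\to F(x),\qquad\varphi(k)\bar g(k^{-q}e^{kr})\to\chi(r)\qquad(x,r>0).$$
After absorbing constants into $\chi$ and $\kappa\ge0$, equation (15) gives, for every $\pi$,
$$l(\pi)=\mathbb EF(\pi(T)V)+\kappa\int\pi^2+\mathbb E\chi(K).\tag{17}$$
The function $F$ is continuous and non-decreasing, and $F(x)/x$ decreases to $0$.

*Step 1: $l$ is homogeneous.* Let $\pi^{(t)}$ be the law of $\sqrt t\,T$. By (17),
$$l(\pi^{(t)})=\mathbb EF(t^{-q}\pi(T)V)+\kappa t^{-q}\int\pi^2+\mathbb E\chi(tK).$$
This is non-increasing in $t$ and tends to $F(0+)+\chi(\infty)$ as $t\to\infty$.

By sufficiency of the sample mean, $\Delta_g(\pi^{(n)}|k)=\Delta_g(\pi|nk)$ for every integer $n\ge1$. So $l(\pi^{(n)})/l(\pi)=\lim_k\varphi(k)/\varphi(nk)$ does not depend on $\pi$. It follows that, for rational $t$, the ratio $l(\pi^{(t)})/l(\pi)$ is independent of $\pi$ and multiplicative. By monotonicity, there is $\gamma\ge0$ with $l(\pi^{(t)})=t^{-\gamma}l(\pi)$ for all $t>0$.

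If $\gamma=0$, then $l$ is the constant $F(0+)+\chi(\infty)$, which is excluded. Hence $\gamma>0$ and $\chi(\infty)=0$.

*Step 2: identification of $\chi$.* Let $\pi$ be uniform on the ball of radius $\varepsilon$ centered at $0$. For $\|z\|>2\varepsilon$, let $\pi^z=(\pi+\pi(\cdot-z))/2$. In (17), only the interaction between the two balls depends on $z$. With $T,T'$ drawn from $\pi$,
$$l(\pi^z)-\lim_{\|z'\|\to\infty}l(\pi^{z'})=\tfrac12\,\mathbb E\chi\big(\|z+T-T'\|^2/2\big).$$
Letting $\varepsilon\to0$ recovers $\chi$ from $l$ at its continuity points. By Step 1, multiplying $z$ and $\varepsilon$ by $\sqrt t$ multiplies the left side by $t^{-\gamma}$. As $\chi$ is monotone, we conclude that $\chi(r)=\alpha_\infty r^{-\gamma}$, where $\alpha_\infty\ge0$ depends only on $l$.

*Step 3: identification of $F$.* The last term of (17) now has the same homogeneity as $l$. Apply (17) to the uniform prior of height $w$ on a centered ball. With $\beta=\gamma/q$, we get
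$$\mathbb EF(wV)+\kappa w=C_0w^\beta\qquad(w>0),\tag{18}$$
where $C_0\ge0$ depends only on $l$. By dominated convergence, $\mathbb EF(wV)/w$ decreases to $0$ as $w\to\infty$.

Suppose $\beta\ge1$. Then $\mathbb EK^{-\gamma}=\infty$ for a uniform prior, so $\alpha_\infty=0$ and $C_0>0$. Dividing (18) by $w$ forces $\beta=1$, $\kappa=C_0$ and $F=0$. Thus $F=\chi=0$ for every subsequential limit, and $g$ is of critical type.

Suppose $\beta<1$. Letting $w\to\infty$ in (18) gives $\kappa=0$. Since $V\ge1$, the continuous function $v(s)=e^{-\beta s}F(e^s)$ is bounded by $C_0$. With $\alpha_0=C_0/\mathbb EV^\beta$, equation (18) becomes
$$\mathbb E\big[V^\beta\,(v-\alpha_0)(s+\log V)\big]=0\qquad(s\in\mathbb R).$$
Up to a constant factor, this is a convolution with a shifted and reflected Gamma density, whose Fourier transform has no zero. By Wiener's theorem, a bounded function annihilated by such a kernel vanishes a.e. (Rudin, 1991, Chapter 9). Hence $F(x)=\alpha_0x^\beta$.

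These limits do not depend on the subsequence, and $\alpha_0+\alpha_\infty>0$ because $l>0$. By monotonicity, locally uniformly in $r>0$,
$$\varphi(k)g((kr)^{-q})\to\alpha_0r^{-\gamma},\qquad\varphi(k)\bar g(e^{kr})\to\alpha_\infty r^{-\gamma}.$$
So $t\mapsto(\alpha_0+\alpha_\infty)/(g(t^{-q})+\bar g(e^t))$ is regularly varying with index $q\beta$, and $g$ is of power type with this rate. ∎

**Proof of Theorem 4.** For a prior carried by $\tilde\Theta$, Hölder's inequality gives
$$\int m_\beta\,\pi^{1+\beta}\ge\Big(\int_{\tilde\Theta}m_\beta^{-1/\beta}\Big)^{-\beta},$$
with equality if and only if $\pi\propto m_\beta^{-1/\beta}$ a.e. on $\tilde\Theta$. This density is bounded by Proposition 1(a), so Theorem 2(i) proves (i). The same inequality with $\beta=1$ and $b$ in place of $m_\beta$ proves (ii). Proposition 2 identifies both priors with $J$ in regular models.

In the Gaussian model on a ball, $J$ and $m_\beta$ are constant. Consider $\pi=J+tv$, where $v$ is smooth, compactly supported in the open ball, and of integral zero. The derivative at $t=0$ of the limit (3) is $2\alpha_\infty J\int vU$, where $U(\theta)$ is the integral of $K(\theta,\cdot)^{-q\beta}$ over the ball. The kernel is locally integrable and strictly decreasing in the distance. So $U$ is continuous and has a strict maximum at the center. We can therefore choose $v$ with $\int vU<0$, and any small $t>0$ gives the required prior. ∎

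**Proof of Lemma 1.** For $t>0$, partition the shell $\{\theta'\in\Theta:t<\rho(\theta'-\theta)\le2t\}$ into at most $n$ Borel sets of $\rho$-diameter at most $c_1t/(4c_2)$. By scaling, $n$ does not depend on $t$ or $\theta$.

Let $A$ be one of these sets, with $\pi(A)>0$, and let $\theta_A\in A$. All densities indexed by $A$ lie within Hellinger distance $\frac12\sqrt{c_1t}$ of $\ell(\cdot|\theta_A)$. By convexity of $h^2$, so do their mixtures. Since $h(\theta,\theta_A)\ge\sqrt{c_1t}$, each such mixture has Hellinger affinity at most $1-c_1t/4$ with $\ell(\cdot|\theta)$.

Under the density $\pi(A)^{-1}\int_A\ell_k(\cdot|\theta')\pi(\theta')d\theta'$, the conditional density of each observation given the previous ones is such a mixture. Integrating out $y_k,\dots,y_1$ in turn gives
$$\mathbb E_\theta\Big(\int_Ae^{-L_k(\theta,\theta')}\pi(\theta')\,d\theta'\Big)^{1/2}\le\pi(A)^{1/2}e^{-kc_1t/4}.$$
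Take $t=2^j\lambda/k$ for $j\ge0$. By subadditivity of the square root,
$$\mathbb E_\theta\big[(W_k^{>\lambda})^{1/2}\big]\le nM^{1/2}\sum_{j\ge0}(2^{j+1}\lambda)^{q/2}e^{-c_12^j\lambda/4},$$
which gives (10) with $c=c_1/8$.

Next, $\mathbb E_\theta(W_k-W_k^{>\lambda})\le M\lambda^q$, and $\min(W_k,x)\le(W_k-W_k^{>\lambda})+(xW_k^{>\lambda})^{1/2}$. The choice $\lambda=1+(2c)^{-1}\log_+(x/M)$ gives (11). Finally, (11) implies $\mathbb P_\theta(W_k>Mx)\le Cx^{-1}(1+\log x)^q$ for $x\ge1$, and (12) follows by integration. ∎

**Proof of Lemma 2.** The function $\psi_k$ is non-increasing and $e^s\psi_k(s)$ is non-decreasing, so $\log\psi_k$ is $1$-Lipschitz. The normalization reads $\int_0^k\psi_k\,d(s^q)=1$. Consequently
$$\psi_k(s)\le(s\wedge k)^{-q}\ \ (s>0),\qquad\psi_k(s)\le e^{1-s}\ \ (s\le1),\qquad\chi_k(r)\le(r\wedge1)^{-q}\ \ (r>0).$$
Helly's theorem provides the subsequence. The convergence of $\psi_k$ is locally uniform, $\psi(\infty)=0$, and $\psi$ is either positive everywhere or identically zero.

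For $S>1$ and $k>S^2$, decompose
$$\psi_k(s)=\big(\psi_k(s)-\psi_k(S)\big)_++\int_S^{k/S}\mathbf 1_{\{s\le t\}}\,(-d\psi_k(t))+\min\big(\psi_k(s),\psi_k(k/S)\big).$$
We integrate each term against $dH_k$.

- The first term, multiplied by $e^s$, is bounded by $e^S$ and converges locally uniformly. By (P1), its integral tends to $\int(\psi-\psi(S))_+\,dH$.
- The integral of the second term is $\int_S^{k/S}H_k(t)(-d\psi_k(t))$. Put $\kappa_k(S)=\int_S^{k/S}t^q(-d\psi_k(t))\ge0$. By (13), this integral differs from $B\kappa_k(S)$ by at most $\eta(S)\kappa_k(S)$.
- The integral of the third term is $\int\min(\chi_k,\chi_k(1/S))\,dN_k$, where $N_k(r)=k^{-q}H_k(kr)$. The integrand is monotone and bounded by $S^q$. By (P3) and integration by parts, replacing $N_k$ by $N$ costs $o(1)$, so the limit is $\int\min(\chi,\chi(1/S))\,dN$. If $\chi=0$, the bound $\chi_k(1/S)N_k(\infty)\to0$ suffices.

Apply this first to $H_k(s)=(s_+\wedge k)^q$, whose profile is $(s_+^q,\,1,\,(r_+\wedge1)^q)$ and for which $\int\psi_k\,dH_k=1$. We obtain
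$$\kappa_k(S)\to1-\int_0^\infty(\psi-\psi(S))_+\,d(s^q)-\int_0^1\min(\chi,\chi(1/S))\,d(r^q).$$
By monotone convergence the right side tends to $\kappa$ as $S\to\infty$, so $\kappa\ge0$. For a general $(H_k)$, letting $k\to\infty$ and then $S\to\infty$ gives the convergence in (15).

By (14), $H(s)\le Cs^q$ for $s\ge1$ and $N(r)\le C(r\wedge1)^q$ for $r>0$. Since $\psi$ and $\chi$ are non-increasing, both $\int_{(1,\infty)}\psi\,dH$ and $\int\chi\,dN$ are at most $C$. The integral of $\psi$ over $(-\infty,1]$ is finite by (P1). So the limit is finite. By the definition of $\kappa$, at least one of $\psi,\kappa,\chi$ is non-zero, and (14) shows that the corresponding term is positive. ∎

## 5. Conclusion and prospects

Under Assumptions 1–4, two laws govern the large-sample deficit for all bounded Csiszár divergences: that of the integrated local likelihood ratio, and that of the Kullback–Leibler divergence between two prior draws. Three kinds of optimal priors result. They are $m_\beta^{-1/\beta}$, the inverse volume $1/b$, and the minimizers of a non-local energy. In regular models the first two coincide with the Jeffreys prior.

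Unbounded divergences, degenerate Fisher information and priors without a density are not covered here. When the limit does not depend on the prior, a second-order term is needed to select one. The criteria (3) and (4) could also be optimized over constrained classes, as Van Biesbroeck (2024) does for (2).

## Appendix A. Regular models

**Proof of Proposition 2.** The map $\theta\mapsto\sqrt{\ell(\cdot|\theta)}\in L^2(\mu)$ is bi-Lipschitz. A Lipschitz map from an open subset of $\mathbb R^d$ to a Hilbert space is differentiable a.e. (Benyamini and Lindenstrauss, 2000, Chapter 6). At such a point, the derivative vanishes on $\{\ell(\cdot|\theta)=0\}$ by non-negativity. So the model is differentiable in quadratic mean at $\theta$, with some score $\dot l_\theta$, and $h^2(\theta,\theta+v)=\frac18v^\top\mathcal Iv+o(\|v\|^2)$. By Assumption 1, the eigenvalues of $\mathcal I$ lie between two positive constants.

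Differentiability in quadratic mean implies local asymptotic normality (van der Vaart, 1998, Theorem 7.2). Thus Assumption 2 holds with $Z_\theta(u)=\exp(u^\top\mathcal I^{1/2}X-\frac12u^\top\mathcal Iu)$, where $X$ is standard normal. Then $V_\theta=(2\pi)^{d/2}|\mathcal I|^{-1/2}e^{\|X\|^2/2}$, which gives $m_\beta$.

Now assume (5). Fix $u$ and put $\sigma^2=u^\top\mathcal Iu$. Define
$$\xi=\big(\ell(Y|\theta+\sqrt\varepsilon u)/\ell(Y|\theta)\big)^{1/2}-1,\qquad\omega(\xi)=\xi-\log(1+\xi)\ge0 .$$
Each summand of $L_k$ has the form $-2\xi+2\omega(\xi)$. As $\varepsilon\to0$, we have $\xi/\sqrt\varepsilon\to u^\top\dot l_\theta/2$ in $L^2(\mathbb P_\theta)$, and $\mathbb E_\theta\xi/\varepsilon=-h^2/\varepsilon\to-\sigma^2/8$.

Hence $\omega(\xi)/\varepsilon\to(u^\top\dot l_\theta)^2/8$ in probability. By (5), its mean tends to $\sigma^2/4-\sigma^2/8=\sigma^2/8$, which is the mean of the limit. By Scheffé's lemma the convergence holds in $L^1$, so $(k\varepsilon_k)^{-1}\sum_i\omega(\xi_i)\to\sigma^2/8$ in probability. Also, $(k\varepsilon_k)^{-1}\sum_i\xi_i$ has mean tending to $-\sigma^2/8$ and variance $O(1/(k\varepsilon_k))$. Therefore $K_\theta(u)=\sigma^2/2$, and $b$ is the volume of the corresponding ellipsoid. ∎

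**The hypotheses of Van Biesbroeck (2023).** Suppose they hold on a convex compact set, and let $\Theta$ be its interior. Write $\ell_\theta=\ell(\cdot|\theta)$.

The second moment of the score is bounded, so integrating along segments gives the upper bound in Assumption 1. Strong concavity with constant $m$ gives $\sqrt{\ell_\theta\ell_{\theta'}}\le\ell_{(\theta+\theta')/2}\,e^{-m\|\theta-\theta'\|^2/8}$, and integrating in $y$ gives the lower bound.

The integrals $\int\|\nabla^j_\theta\ell_\theta\|\,d\mu$, $j=1,2$, are locally bounded. We may therefore differentiate $\int\ell_\theta\,d\mu=1$ twice in the sense of distributions. For a.e. $\theta$, the score is centered and its covariance equals $-\mathbb E_\theta\nabla^2\log\ell_\theta$. Taylor's formula and the domination of the Hessian then give (5). Proposition 2 yields Assumptions 2 and 3.

Finally, concavity and the sub-Gaussian score give
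$$\mathbb E_\theta(\ell_\theta/\ell_{\theta'})\le\mathbb E_{\theta'}\exp\big(2(\theta-\theta')^\top\nabla\log\ell_{\theta'}\big)<\infty .$$
So $K$ is finite. It is strictly convex in $\theta'$, which gives Assumption 4.

## Appendix B. The non-regular examples

**The change-point model.** Take $\Theta$ relatively compact in $\{0<\tau<1,\ 0<p_1<p_2<1\}$, and $(r_1,r_2,r_3)=(1,\frac12,\frac12)$. For $\tau\le\tau'$,
$$h^2(\theta,\theta')\asymp(p_1-p_1')^2+(\tau'-\tau)(p_2-p_1')^2+(p_2-p_2')^2 .$$
Since $p_2-p_1$ is bounded below, so is one of $|p_1-p'_1|$ and $|p_2-p_1'|$. This gives Assumption 1.

For Assumption 2, fix finitely many values of $u$ and a window $|X-\tau|\le A/k$ containing the corresponding shifts of $\tau$. The pairs $(k(X_i-\tau),S_i)$ in this window converge to a marked Poisson process. Up to $o_{\mathbb P}(1)$, their contribution to $L_k$ is an a.s. continuous functional of these pairs. Conditionally on them, the other $k-O_{\mathbb P}(1)$ observations are i.i.d. Their contribution has a Gaussian limit, which does not depend on the conditioning, by Taylor's formula and Lindeberg's theorem.

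For Assumption 3, the variable $L_1(\theta,\theta+\delta_\varepsilon u)$ is bounded, and it is $O(\sqrt\varepsilon)$ outside an event of probability $O(\varepsilon)$. Its variance is therefore $O(\varepsilon)$. Its mean is $\varepsilon K_\theta(u)+o(\varepsilon)$, with
$$K_\theta(u)=K_{21}(u_1)_++K_{12}(-u_1)_++\frac{\tau u_2^2}{2p_1(1-p_1)}+\frac{(1-\tau)u_3^2}{2p_2(1-p_2)} .$$
Chebyshev's inequality gives the required convergence. Integrating the areas of the elliptic sections of $\{K_\theta\le1\}$ over $u_1$ shows that $1/b$ is proportional to (7). Assumption 4 holds because $K(\theta,\theta')$ is finite and strictly convex in $p_1'$.

**The uniform model.** Take an interval $\Theta$ relatively compact in $(1,\infty)$, and $r_1=1$. Put $\lambda_1=1/(\theta^2-\theta)$, $\lambda_2=2\theta\lambda_1$ and $\lambda=\lambda_2-\lambda_1$. For $\theta<\theta'$,
$$1-h^2(\theta,\theta')=\frac{(\theta^2-\theta')_+}{\sqrt{(\theta^2-\theta)(\theta'^2-\theta')}}=1-\tfrac12(\lambda_1+\lambda_2)(\theta'-\theta)+O\big((\theta'-\theta)^2\big),$$
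so Assumption 1 follows by compactness. The rescaled sample extremes converge to independent standard exponential variables $\xi_1,\xi_2$. This gives Assumption 2, with
$$Z_\theta(u)=e^{-\lambda u}\,\mathbf 1_{\{-\xi_2/\lambda_2<u<\xi_1/\lambda_1\}} .$$
Thus $\lambda V_\theta=e^{\lambda\xi_2/\lambda_2}-e^{-\lambda\xi_1/\lambda_1}$. With $\nu=\lambda_1/\lambda$, the two exponentials have densities $(\nu+1)x^{-\nu-2}$ on $(1,\infty)$ and $\nu y^{\nu-1}$ on $(0,1)$. Substituting $y=tx$,
$$\lambda^\beta m_\beta=\nu(\nu+1)\int_0^1t^{\nu-1}(1-t)^\beta\int_1^{1/t}x^{\beta-2}dx\,dt=\frac{\nu(\nu+1)}{1-\beta}\big[\mathrm B(\nu,1+\beta)-\mathrm B(\nu+1-\beta,1+\beta)\big].$$
This proves (8).
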